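\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{claim}{Claim}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{\textbf{The Worst-Case Waiting Time for Maximal Segregation in Schelling's Model with Nonadaptive Update}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Istrate proved that the stochastically stable states of Schelling's model with log-linear swaps remain maximally segregated under \textit{Markovian contagion}, and asked for the convergence time. We determine its logarithm to first order. Our setting is the $N\times N$ torus, a minority fraction $\rho\neq 1/4$, the worst initial state, and a noise parameter $\beta$ that is constant in time. If $\beta\to\infty$ with $N$, every contagion with polynomial hitting times needs
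\[
\exp\big((1+o(1))\max\{\gamma\beta N,\;N^2e^{-4\beta}\}\big)
\]
expected steps, where $\gamma=2\min\{\rho,(1-\sqrt\rho)^2\}$. No nonadaptive scheduler, Markovian or not, improves this exponent. The optimum over all noise levels and all nonadaptive schedulers is $N^{(\gamma/4+o(1))N}$. For equal populations the same time is needed to bring the number of red-blue edges within any fixed factor $\alpha<\sqrt2$ of its minimum, and this is false for $\alpha>\sqrt2$.
\end{abstract}

\section{Introduction}

In Schelling's model \cite{schelling}, agents of two colors trade places because they prefer neighbors of their own color. A standard explanation of the resulting segregation uses \textit{stochastic stability}: when agents make rare mistakes, the system spends almost all of its time in the most segregated states \cite{young,zhang}. On the torus these states are essentially bands or squares \cite{pw}.

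Istrate \cite{istrate} showed that this explanation survives when the active pair of agents follows a random walk on an influence network. He left the convergence time open. There are reasons to hope that it is short. Noisy coordination games converge quickly on lattices \cite{young,ms}, and for Young's model of norm diffusion this remains true under fair periodic nonadaptive schedulers \cite{imr}. Even if random scheduling were slow, one could try to design a better influence network, or to tune the noise.

We determine how much these choices can achieve. For equal populations on the $N\times N$ torus, the best nonadaptive scheduler at the best fixed noise level has worst-case waiting time
\[
N^{\left(\frac{3-2\sqrt2}{4}+o(1)\right)N}.
\]
Two obstacles account for this value. With little noise, a square enclave takes very long to turn into a band. With more noise, isolated misplaced agents are so numerous that one waits very long for them to disappear. We compute both costs and show that the larger one gives the answer, for every contagion whose own hitting times are not enormous.

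Slow dynamics is known in related models. Bhakta, Miracle and Randall \cite{bmr} proved exponentially slow mixing for open segregation models with strong preferences. Cancrini, Cesi and Martinelli \cite{ccm} proved that low-temperature Kawasaki dynamics with free boundary conditions has an exponentially small spectral gap. The barrier between a droplet and a strip on the torus is familiar in physics \cite{lz,nh}, and our constant $\gamma$ is its zero-temperature form. Tunneling between ground states of Kawasaki dynamics is analyzed in \cite{bl,gl,kim}, and nucleation in volumes that grow with $\beta$ in \cite{bhs}. To our knowledge, no earlier work gives matching bounds on the time to reach a ground state, optimized over the temperature and the schedule.

Several of our tools are classical. We count contours as in the Peierls argument, use bottleneck bounds at all temperatures in the manner of Jerrum \cite{jerrum}, and bound hitting times by canonical paths \cite{js,ds}. That the scan order of a Gibbs sampler has only a polynomial effect is shown in \cite{clm,gm}; see \cite{ar} for scans driven by expanders. Lemma~\ref{lift} is a hitting-time version of this principle. Most of our work goes into building paths from \textit{every} initial state that lose nothing in the leading constant.

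\section{Preliminaries}

Let $V=\mathbb Z_N^2$ be the torus with the four-point neighborhood. Throughout, $N$ is large and logarithms are natural. A \textit{coloring} is a set $x\subseteq V$ of red sites, the other sites being blue. Its \textit{energy} $E(x)$ is the number of \textit{mixed} (red-blue) edges, and $\partial x$ is the set of dual edges crossing them. The set $\partial x$ determines $x$ up to complementation, and $\partial(x\sd y)=\partial x\sd\partial y$. Checking each edge gives, for all $x,y,P\subseteq V$,
\begin{equation}\label{split}
E(x\sd y)\le E(x)+E(y),\qquad E(x\cap P)+E(x\setminus P)\le E(x)+2E(P).
\end{equation}

A \textit{contour} is a nonempty connected set of dual edges in which all degrees are even. The components of $\partial x$ are contours. A connected set of dual edges is \textit{short} if it has at most $\log N$ edges, and \textit{long} otherwise. A short contour with $k$ edges lies in a planar $k\times k$ box. It is therefore the boundary of a set of at most $k^2$ sites, its \textit{inside}.

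\begin{definition}
The \textit{dust} $d(x)$ is the symmetric difference of the insides of the short contours of $x$. The \textit{core} of $x$ is $\bar x=x\sd d(x)$.
\end{definition}

The contours of $\bar x$ are exactly the long contours of $x$, and
\begin{equation}\label{core}
E(x)=E(\bar x)+E(d(x)),\qquad |d(x)|\le E(x)\log N .
\end{equation}

\begin{lemma}\label{count}
Let $\kappa=16e^3$ and $0<\theta\le 1/(2\kappa)$.
\begin{itemize}
\item[(a)] $\sum_F\theta^{|F|}\le\exp((1+O(\theta))N^2\theta^4)$, where $F$ ranges over the sets of dual edges with even degrees. The sum $\sum_{x\subseteq V}\theta^{E(x)}$ is at most twice this bound.
\item[(b)] $\sum_{x\subseteq P}\theta^{E(x)}\le2\exp(O(|P|\theta^4))$ for every $P\subseteq V$.
\item[(c)] At most $2\kappa^j$ sets of $j$ dual edges have only long components. Hence there are at most $4\kappa^j$ cores of energy $j$, and the sum of $\theta^{E(u)}$ over cores $u$ with $E(u)\ge h$ is at most $8(\kappa\theta)^h$.
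\end{itemize}
\end{lemma}

\begin{proof}
A connected set of $k$ edges is traced by a walk of length $2k$, so at most $16^k$ such sets contain a given dual vertex. Every contour has at least four edges, and exactly $N^2$ have four. Now (a) follows from $\sum_F\theta^{|F|}\le\prod_C(1+\theta^{|C|})$, where $C$ ranges over contours. For (b), keep only the contours through one of the at most $4|P|$ corners of sites of $P$. For (c), the same product bound shows that the sum of $\kappa^{-|F|}$ over sets with only long components is at most $\exp(N^2\sum_{k>\log N}e^{-3k})\le2$.
\end{proof}

There are three \textit{standard shapes} with $n$ red sites. The \textit{band} consists of the first $n$ sites of $V$, taken row by row. The \textit{red square} consists of the first $n$ sites, taken row by row, of a vertical strip of width $\lceil\sqrt n\rceil$. The \textit{blue square} is the complement of the red square with $N^2-n$ sites. For $n=(\rho+o(1))N^2$ with $0<\rho<1$, their energies are $2N$, $4\sqrt\rho\,N$ and $4\sqrt{1-\rho}\,N$, up to $o(N)$.

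A \textit{line} is a row or a column, and $f(x)$ denotes the number of lines contained in $x$. For a full description of the minimizers in part (c) below, see \cite{pw}.

\begin{lemma}\label{iso}
\begin{itemize}
\item[(a)] If $x$ meets $a$ rows and $b$ columns, then $E(x)\ge2(a+b-f(x))\ge4\sqrt{|x|}-2f(x)$.
\item[(b)] If $f(x)>0$, then $E(x)\ge\min\{2N,4\sqrt{N^2-|x|}\}$.
\item[(c)] Among colorings with a given number $n=(\rho+o(1))N^2$ of red sites, the band has least energy if $1/4<\rho\le1/2$, and the red square has least energy if $0<\rho<1/4$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A line with both colors contains at least two mixed edges, and $ab\ge|x|$.

(b) If there is also a blue line, it is parallel to the red one, so all $N$ perpendicular lines have both colors. Otherwise apply (a) to $V\setminus x$.

(c) Let $\rho>1/4$. The band has energy $2N$ if $N\mid n$, and $2N+2$ otherwise. By (a), a coloring that is at least as good has a full line of each color, say two rows. All its columns then have both colors, and so does some row if $N\nmid n$. Now let $\rho<1/4$ and $k=\lceil\sqrt n\rceil$. The red square has energy $2(k+\lceil n/k\rceil)=2\lceil2\sqrt n\rceil$. By (b), a coloring that is at least as good has $f=0$. By (a), its energy is at least $2(a+b)\ge2\lceil2\sqrt n\rceil$.
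\end{proof}

\section{The model}

We use the model of \cite{istrate}. There are $m=(\rho+o(1))N^2$ red agents, where $\rho\in(0,1/2]$ is fixed and $\rho\ne1/4$. The set of \textit{states} is $\Omega=\{x\subseteq V:|x|=m\}$. A state is \textit{maximally segregated} if it minimizes $E$ on $\Omega$.

Up to an additive constant, the utility of an agent is $r$ times the number of its like neighbors minus $r$ times the number of its unlike neighbors. A swap changes the joint utility of the two agents by $-2r$ times the change in $E$. Rescaling $\beta$, we take $r=1/2$. Put
\[
\eps=e^{-\beta},\qquad w(x)=\eps^{E(x)},\qquad w(\A)=\sum_{x\in\A}w(x),\qquad\pi(x)=w(x)/w(\Omega).
\]
At each step one pair $e\in V\times V$ is scheduled. Let $x^e$ be $x$ with the colors at these two sites exchanged. Under the log-linear rule the swap takes place with probability $w(x^e)/(w(x)+w(x^e))$. The resulting kernel $K_e$ is reversible with respect to $\pi$. The parameter $\beta\ge0$ may depend on $N$, but not on time.

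\begin{definition}
A \textbf{nonadaptive scheduler} is a random sequence of pairs that is independent of the initial state and of the agents' random choices. Its law may depend on $N$, $m$ and $\beta$. It is a \textbf{Markovian contagion} if it is an irreducible Markov chain on $V\times V$. In that case $D$ denotes its transition matrix, and $\tau$ the largest of its expected hitting and return times.
\end{definition}

\begin{observation}
The schedulers of \cite{istrate} are the Markovian contagions whose transition graph is bidirected and has all loops. For the simple random walk on any such graph, $\tau=O(|V\times V|^3)=O(N^{12})$.
\end{observation}

The three standard shapes have energies close to $\lambda_1N<\lambda_2N\le\lambda_3N$, where
\[
\lambda_1=\min\{2,4\sqrt\rho\},\qquad\lambda_2=\max\{2,4\sqrt\rho\},\qquad\lambda_3=4\sqrt{1-\rho}.
\]
Define
\begin{align*}
\gamma&=2(1+\rho)-\lambda_2=2\min\{\rho,(1-\sqrt\rho)^2\},\\
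\gamma'&=2(2-\rho)-\lambda_3=2(1-\sqrt{1-\rho})^2 .
\end{align*}
We have $\gamma'\le\gamma$, because $1-\sqrt{1-\rho}\le\min\{\rho,1-\sqrt\rho\}$.

\begin{definition}
A \textbf{target} $\G$ is either the set of maximally segregated states, or a set $\{x\in\Omega:E(x)\le\lambda N\}$ for a fixed $\lambda>\lambda_1$ other than $\lambda_2,\lambda_3$. Its \textbf{depth} is
\[
\gamma_\G=\begin{cases}
\gamma&\text{for maximal segregation and for }\lambda<\lambda_2,\\
\gamma'&\text{for }\lambda_2<\lambda<\lambda_3,\\
0&\text{for }\lambda>\lambda_3.
\end{cases}
\]
The \textbf{waiting time} $W$ is the maximum, over initial states, of the expected number of steps until $\G$ is reached.
\end{definition}

\section{Main result and its interpretation}

\begin{theorem}\label{main}
Fix $\rho\in(0,1/2]\setminus\{1/4\}$ and a target $\G$. Let $\beta=\beta(N)\to\infty$, and put
\[
\Psi=\max\{\gamma_\G\beta N,\;N^2e^{-4\beta}\},\qquad\Phi=\beta N+N^2e^{-4\beta}.
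\]
\begin{itemize}
\item[(i)] Every nonadaptive scheduler has $\log W\ge\Psi-o(\Phi)$.
\item[(ii)] Every Markovian contagion with $\log\tau=o(\Phi)$ has $\log W\le\Psi+o(\Phi)$, whatever its initial pair.
\end{itemize}
\end{theorem}

When $\gamma_\G>0$, and in particular for maximal segregation, the error terms are $o(\Psi)$.

\begin{theorem}\label{opt}
For $\rho$ and $\G$ as above, let $W^*$ be the infimum of $W$ over all $\beta\ge0$ and all nonadaptive schedulers. Then
\[
\log W^*=\left(\frac{\gamma_\G}{4}+o(1)\right)N\log N .
\]
Every Markovian contagion with $\log\tau=o(N\log N)$ achieves this at $\beta=\frac14\log N$. If $\gamma_\G>0$, it can only be achieved with $\beta=(\frac14+o(1))\log N$.
\end{theorem}

Thus \textbf{no influence network and no fixed noise level gives the theorem of \cite{istrate} a worst-case time bound of $e^{O(N)}$, and the random scheduler already has the best possible leading exponent.}

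For $\rho=1/2$ we have $\lambda_1=2$, $\lambda_2=\lambda_3=2\sqrt2$ and $\gamma=3-2\sqrt2$. Tolerating $41\%$ more mixed edges than the minimum therefore leaves the leading exponent unchanged. Tolerating $42\%$ more reduces $\log W^*$ to $o(N\log N)$.

\begin{observation}\label{adaptive}
The lower bounds need nonadaptiveness. Fix a maximally segregated state $g$, and always schedule a red site outside $g$ together with a blue site inside $g$. A swap raises $E$ by at most $8$, so $g$ is reached within $m(1+e^{8\beta})$ expected steps.
\end{observation}

In proving Theorem~\ref{main} we may pass to subsequences. So we may assume one of the following two regimes.
\begin{itemize}
\item \textit{High noise:} $\beta N=o(N^2\eps^4)$.
\item \textit{Low noise:} $N^2\eps^4=O(\beta N)$.
\end{itemize}
At low noise $\Phi=\Theta(\beta N)$ and $\eps\le N^{-1/5}$. Lemma~\ref{count}(a) with $\theta=\sqrt\eps$ then gives
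\begin{equation}\label{tail}
\sum_{x\subseteq V:\,E(x)>h}w(x)\le\eps^{h/2}\sum_{x\subseteq V}\eps^{E(x)/2}\le\exp\big(-\beta h/2+O(N^{8/5})\big).
\end{equation}

\subsection{The lower bound}

The scheduler enters only through the next lemma. It rests on the invariance of $\pi$ under each single update, which was also used in \cite{imr}.

\begin{lemma}\label{bottle}
Let $\A,\B\subseteq\Omega$ be nonempty. If every sequence of swaps from $\A$ to $\G$ visits $\B$, then $W\ge w(\A)/(4w(\B))$ for every nonadaptive scheduler and every $\beta\geq 0$.
\end{lemma}

\begin{proof}
Draw the initial state from $\pi$ conditioned on $\A$, and condition on the schedule. The initial law is pointwise at most $w/w(\A)$, and each $K_e$ preserves this bound. At any given time the state is thus in $\B$ with probability at most $p=w(\B)/w(\A)$. Hence
\[
W\ge\sum_{t\ge0}\max\{0,1-(t+1)p\}\ge\frac1{2p}-1 .
\]
Finally $2W\ge W+1$, because $\G\ne\Omega$.
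\end{proof}

To obtain the right constant, the initial states must carry a typical amount of dust.

\begin{lemma}\label{start}
Take one of the three types of standard shape, with energy $\lambda_iN+o(N)$. There is a set $\A\subseteq\Omega$ whose members all have as core a shape of this type with $(\rho+o(1))N^2$ red sites, and
\[
\log w(\A)\ge-\lambda_i\beta N+N^2\eps^4-o(\Phi).
\]
\end{lemma}

\begin{proof}
Let $\mu_1=\rho N^2\eps^4$, $\mu_2=(1-\rho)N^2\eps^4$, and $k_j=\lfloor\mu_j\rfloor=o(N^2)$. Let $u$ be the shape with $m+k_1-k_2$ red sites. Recolor $k_1$ red sites and $k_2$ blue sites of $u$, each at $\ell_\infty$-distance at least $2$ from the others and from the opposite color. Let $\A$ be the set of states so obtained. Each has core $u$ and energy $E(u)+4k_1+4k_2$. At every choice only $o(N^2)$ sites of the required color are forbidden, so
\[
w(\A)\ge w(u)\prod_{j=1,2}\frac{((1-o(1))\mu_j)^{k_j}}{k_j!}.
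\]
Stirling's formula gives $\mu_j^{k_j}/k_j!\ge e^{\mu_j}/(9N)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
We treat the two terms of $\Psi$ separately.

\medskip\noindent\textbf{The cost of removing the dust.}
There is a constant $c$ such that $E(x)\le cN$ on $\G$. By (\ref{core}) and Lemma~\ref{iso}(a,b), every $x\in\G$ has $E(\bar x)\ge\lambda_1N-o(N)$. By Lemma~\ref{count}(a),
\[
\sum_{d:\,E(d)\le cN}w(d)\le\beta^{cN}\sum_{d\subseteq V}(\eps/\beta)^{E(d)}=e^{o(\Phi)}.
\]
A state is determined by its core and its dust. Lemma~\ref{count}(c) therefore gives $\log w(\G)\le-\lambda_1\beta N+o(\Phi)$. Lemma~\ref{start} with $i=1$ bounds $w(\Omega)$ from below, and we get
\begin{equation}\label{small}
\log\pi(\G)\le-N^2\eps^4+o(\Phi).
\end{equation}
Lemma~\ref{bottle} with $\A=\Omega$ and $\B=\G$ yields $\log W\ge N^2\eps^4-o(\Phi)$. This suffices at high noise, and also when $\gamma_\G=0$.

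\medskip\noindent\textbf{The cost of changing shape.}
Assume low noise and $\gamma_\G>0$. If $\lambda_2<\lambda<\lambda_3$, put $x^\circ=V\setminus\bar x$ and $\sigma=1-\rho$. Otherwise put $x^\circ=\bar x$ and $\sigma=\rho$. Call a state $x$ \textit{wrapped} if $f(x^\circ)>N^{5/6}$. Let $\B_1=\{x\in\Omega:E(x)>N^{5/3}\}$. Outside $\B_1$ we have $|x^\circ|=(\sigma+o(1))N^2$ by (\ref{core}).

\begin{claim}\label{cross}
There is $h=2(1+\sigma)N-o(N)$ with the following property. If $x,y\notin\B_1$ differ by a swap, $y$ is wrapped and $x$ is not, then $E(\bar x)\ge h$.
\end{claim}

Indeed, $|x^\circ\sd y^\circ|\le2N^{5/3}\log N+2$ by (\ref{core}). The set $y^\circ$ contains more than $N^{5/6}/2$ parallel lines, say rows. One of them has only $O(N^{5/6}\log N)$ sites outside $x^\circ$, so $x^\circ$ meets $N-o(N)$ columns. It also meets at least $|x^\circ|/N=\sigma N-o(N)$ rows. Since $f(x^\circ)\le N^{5/6}$, Lemma~\ref{iso}(a) proves the claim.

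Let $\B=\B_1\cup\{x\in\Omega:E(\bar x)\ge h\}$. By Claim~\ref{cross}, every sequence of swaps between a wrapped and an unwrapped state visits $\B$. By (\ref{tail}) and Lemma~\ref{count}(a,c),
\[
\log w(\B)\le-2(1+\sigma)\beta N+N^2\eps^4+o(\Phi).
\]
We take $\A$ from Lemma~\ref{start}, as follows.
\begin{itemize}
\item \textbf{Case 1:} \textit{maximal segregation or $\lambda<\lambda_2$, with $\rho>1/4$.} Use the red square. The states of $\A$ are unwrapped. Those of $\G$ are wrapped, since Lemma~\ref{iso}(a) would otherwise give them energy at least $\lambda_2N-o(N)$.
\item \textbf{Case 2:} \textit{maximal segregation or $\lambda<\lambda_2$, with $\rho<1/4$.} Use the band. The states of $\A$ are wrapped. Those of $\G$ are unwrapped, since Lemma~\ref{iso}(b) would otherwise give them energy at least $2N=\lambda_2N$.
\item \textbf{Case 3:} \textit{$\lambda_2<\lambda<\lambda_3$.} Use the blue square, and argue as in Case 1 with $\lambda_3$ in place of $\lambda_2$.
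\end{itemize}
Lemma~\ref{bottle} applies in each case. The two terms $N^2\eps^4$ cancel, and $2(1+\sigma)-\lambda_i=\gamma_\G$ for the chosen shape. Hence $\log W\ge\gamma_\G\beta N-o(\Phi)$.
\end{proof}

\subsection{From paths to contagion}

A \textit{routing} of a set of states assigns to each of them a path of colorings that starts there and ends in $\G$. In a \textit{swap routing}, consecutive colorings differ by at most one swap. In a \textit{flip routing} they differ in at most one site, so the number of red sites may vary. The \textit{load} of a routing is the least $M$ such that
\[
\sum_{x:\ z\text{ is on the path of }x}w(x)\le M\,w(z)\qquad\text{for all }z\subseteq V.
\]

\begin{lemma}\label{lift}
Let $\beta\ge1$. Suppose $\Omega$ has a swap routing of load $M$ whose paths have at most $R$ steps. Then every Markovian contagion has $W\le M\cdot(NR\tau\beta)^{O(1)}$.
\end{lemma}

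\begin{proof}
Let $n=N^4$, and let $\nu$ be the stationary law of $D$, so that $\nu\ge1/\tau$. The chain on $\Omega\times V^2$ has transition probabilities
\[
\mathsf P((x,e),(y,e'))=D(e,e')K_{e'}(x,y),
\]
and $\mu=\pi\otimes\nu$ is stationary for it. The \textit{flow} of a transition is its probability multiplied by the $\mu$-measure of its source.

Call an arc $(e,e')$ \textit{frequent} if $\nu(e)D(e,e')\ge q:=1/(2\tau n^2)$. A round trip between two pairs takes at most $2\tau$ expected steps. Thus the scheduler leaves any nonempty proper set of pairs with long-run frequency at least $1/(2\tau)$, and some frequent arc leaves this set. So the frequent arcs form a strongly connected graph.

Let $(e,e')$ be frequent, $z\in\Omega$ and $y=z^{e'}$. The transition $(z,e)\to(y,e')$ has flow at least $\frac q2\min\{\pi(z),\pi(y)\}$. If $w(y)\le w(z)$, the transition $(z,e)\to(z,e')$ has flow at least $\frac q2\pi(z)$. If $w(y)>w(z)$, each of the three transitions
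\[
(z,e)\rightarrow(y,e')\leftarrow(y,e)\rightarrow(z,e')
\]
has flow at least $\frac q2\pi(z)$; for the last one, use the reversibility of $K_{e'}$.

Ignoring directions, we can therefore move the scheduler to any pair while keeping the state, and then perform any swap. Following the path of $x$ and erasing loops, we join each $(x,e)$ to $\G\times V^2$ by at most $3nR$ distinct transitions. Each of them has flow at least $\frac q2\pi(z)$, for some $z$ on the path of $x$ that is within one swap of the source of the transition. For a given transition there are at most $n$ such states $z$. Hence the starting points $(x,e)$ that use it have total measure at most $2nM/q$ times its flow.

Let $\varphi$ vanish on $\G\times V^2$. Its squared increments, weighted by the flows, sum to $2\langle\varphi,(I-\mathsf P)\varphi\rangle_\mu$. The Cauchy--Schwarz inequality along the paths gives
\[
\|\varphi\|_\mu^2\le\Lambda\,\langle\varphi,(I-\mathsf P)\varphi\rangle_\mu,\qquad\Lambda=12n^2RM/q .
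\]
Run the chain in continuous time at rate one, which leaves expected hitting times unchanged. Let $\varphi_t(x,e)$ be the probability of avoiding $\G$ until time $t$. Then
\[
\tfrac{d}{dt}\|\varphi_t\|^2_\mu=-2\langle\varphi_t,(I-\mathsf P)\varphi_t\rangle_\mu\le-\tfrac2\Lambda\|\varphi_t\|_\mu^2 ,
\]
so $\varphi_t(x,e)\le\min\{1,\mu(x,e)^{-1/2}\exp(-t/\Lambda)\}$. Integrating gives $W\le\Lambda(1+\log(1/\min\mu))$. It remains to note that $\min\mu\ge2^{-N^2}\eps^{2N^2}/\tau$.
\end{proof}

\subsection{There are no deeper traps}

The next lemma shows that, up to $o(N)$, no core of moderate energy is harder to leave than a standard shape. The idea is to treat the multiplicities of the rows as variables of a linear program, and to eliminate them as in Carath\'eodory's theorem.

\begin{lemma}\label{descent}
Let $u$ be a coloring with $E(u)\le N\log N$ and $\big||u|-m\big|\le N^{5/3}\log N$. There is a path of $N^{O(1)}$ flips from $u$ to a state $g\in\G$ with $E(g)\le E(u)+o(N)$, such that every coloring $v$ on it satisfies
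\[
E(v)\le E(u)+\gamma_\G N+o(N),\qquad|v|=m+O(N^{5/3}\log N).
\]
The error terms are uniform in $u$.
\end{lemma}

\begin{proof}
\textbf{Step 1: removing rough rows.} Let $h(R)$ be the number of mixed edges within a row $R$. Call $R$ \textit{rough} if $h(R)>\sqrt N$. At most $\sqrt N\log N$ rows are rough. While one remains, choose a rough row adjacent to a row that is not rough, and overwrite it from left to right by a copy of that neighbor.

By the triangle inequality, no such flip increases the number of vertical mixed edges. The number of horizontal ones rises by at most $\sqrt N+2$ during the overwriting, and ends below its previous value. In total, at most $N^{3/2}\log N$ sites change.

\medskip\noindent\textbf{Step 2: reducing to two kinds of rows.} Let $u'$ be the current coloring, with rows $R_1,\dots,R_N$. For a vector $a$ of nonnegative integers with sum $N$, let $u[a]$ consist of $a_1$ copies of $R_1$, then $a_2$ copies of $R_2$, and so on. Deleting or repeating terms of a cyclic sequence does not increase its number of color changes. So no column of $u[a]$ has more mixed edges than the same column of $u'$, and
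\[
E(u[a])\le E(u')+\sum_i(a_i-1)h(R_i),\qquad|u[a]|=\sum_ia_i|R_i| .
\]

We move a \textit{real} vector $a$, starting at $(1,\dots,1)$. While it has at least three positive coordinates, take the first three. Choose a nonzero direction supported on them that preserves $\sum a_i$ and $\sum a_i|R_i|$, with its sign chosen so that $\sum a_ih(R_i)$ does not increase. Move until one of the three coordinates vanishes. After fewer than $N$ such stages, at most two coordinates are positive.

At all times, every coordinate other than the three current ones is $0$ or $1$. Round $a$ to $\hat a$ by rounding its partial sums down. This changes at most three coordinates, each by less than $1$. Hence $u[\hat a]$ has energy at most $E(u')+3\sqrt N$, and its number of red sites is within $3N$ of $|u'|$.

During a stage the moving partial sums take only two values, and these move linearly. So $u[\hat a]$ changes $O(N)$ times, each time in at most two rows. We perform each change by flips, one column after another. Every column but the current one is then a column of the old or the new coloring, and the two rows gain at most $\sqrt N+2$ mixed edges each. The energy thus stays below $E(u')+O(\sqrt N)$.

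At the end there are at most two blocks of identical rows, so each column has at most two mixed edges. Repeat this step with the columns. The result is constant on each block of a partition of the torus by two intervals of rows and two intervals of columns. It is therefore a band, a red rectangle, a blue rectangle, or a checkerboard of four blocks.

\medskip\noindent\textbf{Step 3: reaching a standard shape.} Such a pattern is described by the side lengths $sN,tN$ of one block. A deformation in which $s$ and $t$ vary monotonically can be followed by flips, moving a cut by one line at a time. This adds $O(1)$ to the energy bounds below, and gives an error of $O(N)$ in the number of red sites.

We deform a rectangle into a square with $st$ fixed, which decreases its perimeter $2(s+t)N$. A checkerboard has energy $4N$, and its red area depends only on $(2s-1)(2t-1)$. We increase the larger of $|2s-1|$ and $|2t-1|$ to $1$, keeping this product fixed. The energy bound $4N$ holds throughout, and the result is a band.

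Finally we add or remove $O(N^{2/3}\log N)$ lines along the sides, possibly including a partial one. This reaches a standard shape with exactly $m$ red sites, up to a symmetry of the torus. So far the energy has never exceeded $E(u)+o(N)$.

\medskip\noindent\textbf{Step 4: changing shape.} We stop as soon as the current shape is in $\G$. A blue square is stretched, at constant area, until it becomes a band. The energy stays below $2(2-\rho)N+o(N)=(\lambda_3+\gamma')N+o(N)$. If the current shape is the worse of the band and the red square, we pass to the better one through red rectangles of constant area. Here the energy stays below $2(1+\rho)N+o(N)=(\lambda_2+\gamma)N+o(N)$. By Lemma~\ref{iso}(c), the better shape is maximally segregated.

Each of these two moves ends at a lower energy than it began. Neither is needed if $\lambda>\lambda_3$, and only the first can be needed if $\lambda_2<\lambda<\lambda_3$. Since $\gamma'\le\gamma$, the lemma follows.
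\end{proof}

\subsection{The upper bound}

We need one more operation. Suppose that $x$ and $z$ agree outside a set $P$, and that $E(P)\le s$ and $E(z\cap P)\le s$. By (\ref{split}), $E(z)\le s+E(x\setminus P)\le E(x)-E(x\cap P)+3s$. Equivalently,
\begin{equation}\label{replace}
w(x)\le\eps^{-3s}\,w(z)\,w(x\cap P).
\end{equation}
Given $z$ and $P$, the coloring $x$ is determined by $x\cap P$, so (\ref{replace}) can be summed over $x$ using Lemma~\ref{count}.

Given a list of distinct sites, let $P_i$ be the set of the first $i$ of them. To \textit{sort} $x$ along the list is to pass through the colorings
\[
(x\setminus P_i)\cup P_{|x\cap P_i|},\qquad i=0,1,2,\dots
\]
Consecutive stages differ by at most one swap. If $E(P_j)\le s$ for all $j\le i$, then stage $i$ satisfies (\ref{replace}) with $P=P_i$.

Fix a maximally segregated state $g_0$. If the list contains all of $V$, every state is sorted into $P_m$. The \textit{crude path} of $x$ sorts $x$ and then follows the sorting of $g_0$ backwards. If $E(P_i)=O(N)$ for all $i$, the second half of this path has energy $O(N)$, by (\ref{replace}).

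\begin{proof}[Proof of Theorem~\ref{main}(ii)]
By Lemma~\ref{lift}, it suffices to give a swap routing of $\Omega$ with paths of length $N^{O(1)}$ and load $e^{\Psi+o(\Phi)}$.

At high noise we use crude paths, listing $V$ row by row. By (\ref{replace}) and Lemma~\ref{count}(a), both halves have load at most
\[
e^{O(\beta N)}\sum_{y\subseteq V}w(y)\le\exp(N^2\eps^4+o(\Phi)).
\]

From now on assume low noise. Let $J=\lfloor(\log N)^{1/4}\rfloor$, and partition the torus into a $J\times J$ array of boxes with sides $N/J+O(1)$. For a box $B$, call $y\subseteq B$ \textit{crowded} if either
\begin{itemize}
\item $E(y)>N^{5/3}/J^2$, or
\item the long components of $\partial y\cup\partial B$ have more than $JN$ edges in total.
\end{itemize}
A state $x$ is \textit{exceptional} if $x\cap B$ is crowded for some box $B$, and \textit{ordinary} otherwise.

\begin{claim}\label{rare}
For each box $B$, the colorings $y\subseteq V$ such that $y\cap B$ is crowded have total weight at most $e^{-\beta JN/2}$.
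\end{claim}

By (\ref{split}), $w(y)\le\eps^{-2E(B)}w(y\cap B)w(y\setminus B)$. Summing over $y\setminus B$ thus costs a factor $e^{O(\beta N)}$, and it remains to sum over crowded $y\subseteq B$. Those of the first kind have total weight at most $e^{-\beta JN}$, by (\ref{tail}).

For the second kind, put $F=\partial y\cup\partial B$. This set determines $y$ up to complementation in $B$, and $E(y)\ge|F|-E(B)$. Since $\partial B$ is connected and long, the short components of $F$ avoid it and are contours. By Lemma~\ref{count}(a,c), the total weight is at most
\[
2\eps^{-E(B)}\cdot4(\kappa\eps)^{JN}\cdot e^{O(N^2\eps^4)}=e^{-(1-o(1))\beta JN}.
\]
As $J\to\infty$, the claim follows.

\medskip\noindent\textbf{Exceptional states.} Choose a box $B$ in which $x$ is crowded. List $B$ row by row, then the rest of $V$ row by row, and use the crude path.

For stages $i\le|B|$, inequality (\ref{replace}) holds with $s=O(N/J)$. By Lemma~\ref{count}(b), such a stage has load at most $\exp(O(\beta N/J+N^2\eps^4/J^2))=e^{o(\beta N)}$. By (\ref{replace}) and Claim~\ref{rare}, each later stage, and each stage of the second half, has load at most $e^{O(\beta N)}e^{-\beta JN/2}\le1$. Summing over boxes and stages gives load $e^{o(\beta N)}$.

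\medskip\noindent\textbf{Ordinary states: a flip routing.} Let $x$ be ordinary. Then $E(x)\le\sum_BE(x\cap B)\le N^{5/3}$. Each edge of a long contour of $x$ lies in $\partial(x\cap B)\cup\partial B$ for some box $B$. Its component there either contains $\partial B$ or is the entire contour, and is long in both cases. Hence $E(\bar x)\le J^3N$.

Since $J^3=o(\beta)$, Lemma~\ref{count}(c) shows that ordinary states have only $e^{o(\beta N)}$ different cores. By (\ref{core}), Lemma~\ref{descent} applies to each such core $u$. Fix a path $u=u_0,\dots,u_k=g$ given by that lemma. The path of a state $x$ with core $u$ and dust $d$ has two parts.

\begin{enumerate}
\item \textit{Move the core and keep the dust.} We pass through the colorings $y=u_t\sd d$. By (\ref{split}) and (\ref{core}), $E(y)\le E(x)+\gamma_\G N+o(N)$. The state $x$ is determined by $y$, $u$ and $t$. So this part has load at most $\exp(\gamma_\G\beta N+o(\beta N))$.

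\item \textit{Remove the dust.} We flip the insides of the contours of $d$ one after another, using fixed orders on all contours and on all sites. At a given step write $d=d'\sd d''$, where $d'$ comes from the finished contours and the current one, and $d''$ from the others. The current coloring $y$ differs from $g\sd d''$ in at most $\log^2N$ sites. Since $E(g)\le E(u)+o(N)$,
\[
E(y)\le E(u)+E(d'')+o(N)=E(x)-E(d')+o(N).
\]
The state $x$ is determined by $y$, $u$, $d'$ and the number of the step. So this part has load at most $e^{o(\beta N)}\sum_{d'}w(d')\le\exp(N^2\eps^4+o(\beta N))$.
\end{enumerate}

The two loads add, so the flip routing has load at most $e^{\Psi+o(\Phi)}$. The insides of the short contours of $x$ have total size at most $N^{5/3}\log N$. Hence every coloring $y$ used satisfies $\big||y|-m\big|\le N^{7/4}$.

\medskip\noindent\textbf{Ordinary states: from flips to swaps.} We assign a state $\Pi(y)\in\Omega$ to each such coloring $y$. If $|y|=m$, let $\Pi(y)=y$. Otherwise one color is in surplus. By averaging, some box $B$ has at least a constant times $N^2/J^2$ sites of that color, which is more than $N^{7/4}$. Replace $y\cap B$ by the initial segment of $B$, in row order, that makes the total number of red sites $m$. By (\ref{replace}) and Lemma~\ref{count}(b),
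\begin{equation}\label{proj}
\sum_{y:\,\Pi(y)=v}w(y)\le e^{o(\beta N)}w(v)\qquad\text{for all }v\in\Omega.
\end{equation}

Let $y,y'$ be consecutive on a flip path. Then $\Pi(y)$ and $\Pi(y')$ agree outside a union of at most three boxes, and have equally many red sites inside it. List this union box by box, each box row by row. The two states are sorted into the same state. We join them by sorting the first and then following the sorting of the second backwards.

There are $O(J^6)$ such lists, and their initial segments have energy $O(N/J)$ and size $O(N^2/J^2)$. By (\ref{replace}) and Lemma~\ref{count}(b), the states $v$ whose sorting along one of these lists visits a given $z$ have total weight at most $e^{o(\beta N)}w(z)$. Together with (\ref{proj}), this shows that passing from flips to swaps multiplies the load by at most $e^{o(\beta N)}$. The endpoints of the paths lie in $\Omega$ and are unchanged, and the lengths remain polynomial.

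Combining the routings of the exceptional and the ordinary states completes the proof.
\end{proof}

\subsection{The optimal noise level}

\begin{proof}[Proof of Theorem~\ref{opt}]
For $\beta=\frac14\log N$ we have $N^2\eps^4=N$, and Theorem~\ref{main}(ii) gives the upper bound. If $\gamma_\G=0$, the lower bound follows from $W\ge1$.

Let $\gamma_\G>0$, and put $\beta_0=\frac14\log N-\frac12\log\log N$. For $\beta\ge\beta_0$, Theorem~\ref{main}(i) gives
\[
\log W\ge(1-o(1))\gamma_\G\beta N .
\]
Now let $0\le\beta\le\beta_0$. Since $\G$ is a sublevel set of $E$, we have $\frac{d}{d\beta}\pi(\G)=-\mathrm{Cov}_\pi(1_\G,E)\ge0$. So $\pi(\G)$ is at most its value at $\beta_0$. There $N^2e^{-4\beta_0}=N\log^2N$, and (\ref{small}) applies. Lemma~\ref{bottle} with $\A=\Omega$ and $\B=\G$ gives
\[
\log W\ge(1-o(1))N\log^2N .
\]
These two inequalities prove the lower bound and the last assertion of the theorem.
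\end{proof}

\section{Outlook and Further Work}

Theorems~\ref{main} and~\ref{opt} concern the worst initial state and noise that is constant in time. They do not cover a uniformly random initial state or an annealing schedule, where the influence network may matter more. We also excluded $\rho=1/4$, where lower-order terms of $m$ decide whether the band or the square is optimal.

For $\lambda>\lambda_3$ we have shown only that $\log W^*=o(N\log N)$, and we do not know whether $W^*$ is then polynomial. Finally, Observation~\ref{adaptive} and Theorem~\ref{opt} separate adaptive from nonadaptive schedulers by a factor $N^{\Theta(N)}$. It would be interesting to find the waiting time of a scheduler that may react to the state only a bounded number of times.

\begin{thebibliography}{99}
\small
\bibitem{ar} V. L. Alev and S. Rao. Expanderizing higher order random walks. Preprint, 2024.
\bibitem{bl} J. Beltr\'an and C. Landim. Tunneling of the Kawasaki dynamics at low temperatures in two dimensions. arXiv:1109.2776.
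\bibitem{bmr} P. Bhakta, S. Miracle and D. Randall. Clustering and mixing times for segregation models on $\mathbb Z^2$. SODA, 2014.
\bibitem{bhs} A. Bovier, F. den Hollander and C. Spitoni. Homogeneous nucleation for Glauber and Kawasaki dynamics in large volumes at low temperatures. arXiv:0806.0755.
\bibitem{ccm} N. Cancrini, F. Cesi and F. Martinelli. The spectral gap for the Kawasaki dynamics at low temperature. \textit{J. Stat. Phys.} 95, 1999.
\bibitem{clm} I. Chlebicka, K. \L{}atuszy\'nski and B. Miasojedow. Solidarity of Gibbs samplers: the spectral gap. \textit{Ann. Appl. Probab.}, 2025.
\bibitem{ds} P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. \textit{Ann. Appl. Probab.} 1, 1991.
\bibitem{gm} J. Gaitonde and E. Mossel. Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136.
\bibitem{gl} B. Gois and C. Landim. Zero-temperature limit of the Kawasaki dynamics for the Ising lattice gas in a large two-dimensional torus. arXiv:1305.4542.
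\bibitem{istrate} G. Istrate. Stochastic stability in Schelling's segregation model with Markovian asynchronous update. arXiv:1807.05419.
\bibitem{imr} G. Istrate, M. V. Marathe and S. S. Ravi. Adversarial scheduling analysis of game-theoretic models of norm diffusion. arXiv:0803.2495.
\bibitem{jerrum} M. Jerrum. Large cliques elude the Metropolis process. \textit{Random Structures Algorithms} 3, 1992.
\bibitem{js} M. Jerrum and A. Sinclair. Approximating the permanent. \textit{SIAM J. Comput.} 18, 1989.
\bibitem{kim} S. Kim. Metastable hierarchy in abstract low-temperature lattice models: an application to Kawasaki dynamics for Ising lattice gas with macroscopic number of particles. arXiv:2405.08488.
\bibitem{lz} K. Leung and R. K. P. Zia. Geometrically induced transitions between equilibrium crystal shapes. \textit{J. Phys. A} 23, 1990.
\bibitem{ms} A. Montanari and A. Saberi. Convergence to equilibrium in local interaction games. FOCS, 2009.
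\bibitem{nh} T. Neuhaus and J. S. Hager. 2D crystal shapes, droplet condensation and exponential slowing down in simulations of first-order phase transitions. arXiv:cond-mat/0201324.
\bibitem{pw} M. Pollicott and H. Weiss. The dynamics of Schelling-type segregation models and a nonlinear graph Laplacian variational problem. \textit{Adv. Appl. Math.} 27, 2001.
\bibitem{schelling} T. C. Schelling. Dynamic models of segregation. \textit{J. Math. Sociol.} 1, 1971.
\bibitem{young} H. P. Young. \textit{Individual Strategy and Social Structure}. Princeton University Press, 1998.
\bibitem{zhang} J. Zhang. Residential segregation in an all-integrationist world. \textit{J. Econ. Behav. Organ.} 54, 2004.
\end{thebibliography}

\end{document}
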